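# WHEN DOES ALBERT'S HYPERPLANE STOP TURNING?

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Albert's procedure [1] learns to separate two classes by moving a hyperplane through each misclassified observation. Some errors translate the plane and the others rotate it. We ask whether the rotations ever cease, and how the number $M_n$ of errors in $n$ trials depends on the answer. The classes are disjoint convex bodies in $R^d$, $d\ge2$, and the observations are independent and identically distributed.

If the density on each body is comparable to a nonnegative power of the distance to the boundary (for instance, if it is constant), then with probability one the rotations cease and $M_n/\log n\to1$.

Now let the bodies be smooth, positively curved, and near enough for a rotation to be possible. Let the density vanish faster than any power, at the same regular rate on both. For densities like $r^{\alpha\log\log(1/r)}$ at distance $r$ from the boundary there is a sharp threshold,
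$$\alpha^*=\frac1{2\log(1+\sqrt2)}=0.567\ldots$$
Below it the rotations still cease. Above it the plane turns forever with positive probability, and on that event
$$\frac{M_n}{\log n}\to\frac{2E}{2E-K}=2.349\ldots,$$
where $K$ and $E$ are the complete elliptic integrals of modulus $1/2$. Within this class, neither constant depends on the dimension or on the shapes of the bodies.

**2. Mathematical formulation.** Albert proved that the normal to his plane converges with probability one to an element of the set $U$ of separating normals ([1], Theorem 3). His proof of Theorem 4 then splits into two cases: the normal enters $U$ at a finite time, or it only approaches $U$. He did not need to know whether the second case can occur. That is our question.

Let $X_0,X_1$ be the classes and $\mu$ the law of an observation. For a unit vector $\xi$, define the *depth* of a point $x\in X_i$ and the *overlap* of the classes by
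$$\rho_\xi(x)=\max_{x'\in X_i}(-1)^i(\xi,x-x'),\qquad \omega(\xi)=\max_{x_0\in X_0,\,x_1\in X_1}(\xi,x_1-x_0).$$
Then $U=\{\xi:\omega(\xi)\le0\}$, and
$$(\xi,x_0-x_1)=\rho_\xi(x_0)+\rho_\xi(x_1)-\omega(\xi).\tag{2.1}$$
The *cap* of depth $h$ in $X_i$ is $\{x\in X_i:\rho_\xi(x)<h\}$. We write $F_i(\xi,h)$, or $F_i(h)$, for its probability.

Nothing depends on the unit of length, so we take $X_0\cup X_1$ to have diameter at most 1. Depth and overlap are then 1-Lipschitz in $\xi$. Let $\gamma$ be the distance between the classes and $u$ the direction of a shortest vector in $X_0-X_1$. Thus $(u,a)\ge\gamma$ for all $a\in X_0-X_1$.

**3. The assumptions.** Assumption A is always in force, and implies all the assumptions of [1]. Assumptions P and F describe two kinds of behavior at the boundary. Assumption N excludes a trivial case.

ASSUMPTION A. $X_0$ and $X_1$ are disjoint compact convex subsets of $R^d$, $d\ge2$, with nonempty interiors. The law $\mu$ has a density which is positive on both interiors and zero outside $X_0\cup X_1$.

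ASSUMPTION P (power decay). On $X_i$ the density lies between two positive multiples of $\operatorname{dist}(x,\partial X_i)^{\beta_i}$, where $\beta_i\ge0$.

No smoothness of the bodies is required here.

ASSUMPTION F (flat decay). Both boundaries are $C^2$ with positive principal curvatures. On $X_i$ the density is
$$g(x)\exp\{-\varphi(\operatorname{dist}(x,\partial X_i))\},$$
where $g$ is continuous and positive on $X_0\cup X_1$, and $\varphi$ is the same for both classes. Near $0$, $\varphi$ is $C^1$, and $s(r)=-r\varphi'(r)$ is regularly varying and increases to infinity as $r\downarrow0$.

The function $s$ is the local power with which the density vanishes. We put $\sigma(r)=r/s(r)$, the distance over which the density changes by a factor of about $e$. The densities $\exp(-cr^{-\beta})$ and $r^{\alpha\log\log(1/r)}$, with positive parameters, are examples.

ASSUMPTION N (nearness). Some two vectors of $X_0-X_1$ have a negative inner product.

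If N fails, the initial normal defined below already lies in $U$.

**4. The procedure.** The state is a unit normal $\xi$ and a point $w$, which we call the *anchor*. An observation $z$ is assigned to $X_0$ if $(\xi,z-w)\ge0$, and to $X_1$ otherwise. Ties have probability zero.

The procedure starts at the first two consecutive observations $x_0\in X_0$, $x_1\in X_1$, in either order. It takes $\xi=(x_0-x_1)/\|x_0-x_1\|$, with the later observation as anchor. We count trials from that moment.

A correct guess changes nothing. A misclassified $z$ becomes the new anchor. If $z$ is in the class of $w$, the normal is kept; this is a *translation*. Otherwise there is a *rotation*: with $a=\pm(z-w)\in X_0-X_1$,
$$\xi'=\xi+\lambda a,\qquad \lambda=2v/\|a\|^2,\qquad v=-(\xi,a)>0.$$
Primes denote values after the step. Note that $\|\xi'\|=1$, $(\xi',a)=v$, and $2v\le\lambda\le2v/\gamma^2$.

Put $p=\rho_\xi(w)$ and $q=\omega(\xi)-p$. By (2.1), the misclassified points form two caps: one of depth $p$ in the anchor's class, and one of depth $q$ in the other. Call their probabilities $A$ and $B$. The next error is a translation with probability $A/(A+B)$. Given its type, it is drawn from $\mu$ conditioned on the corresponding cap. At a rotation,
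$$v=q-\rho_\xi(z).$$

An *epoch* consists of the trials following a rotation, or the start, up to and including the next rotation. Depths within an epoch refer to its normal. Let $R_n$ be the number of rotations in $n$ trials, and let $e_n$ be the value of $A+B$ after $n$ trials. Let $\Omega$ be the event that there are infinitely many rotations. By Lemma 1, this is Albert's second case.

A rotation is a step of the reflection method of Motzkin and Schoenberg [7] for the inequalities $(\xi,a)\ge0$. For finitely many inequalities whose solution set has an interior, that method terminates, in whatever order they are used ([7]; [2], Theorem 2.1). For infinitely many inequalities chosen at random, Polyak [9] and Kolobov, Reich and Zalas [5] obtain termination by adding to the steps extra lengths with a divergent sum. Here there is a continuum of inequalities, successive ones are dependent, and nothing is added.

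Dasgupta, Kalai and Monteleoni [3] prove a logarithmic error bound for the reflection update without an anchor, for uniform data on a sphere. The perceptron makes only finitely many errors under Assumption A [8], so our results are not a recommendation of Albert's rule. We know of no earlier termination threshold for randomly sampled reflections, and of no earlier error rate for this rule.

We use two standard facts [4]:

(BC) Almost surely, adapted events occur infinitely often if and only if the sum of their conditional probabilities diverges.

(SL) Averages of martingale differences with bounded conditional variances tend to zero almost surely.

The letters $c,C$ denote positive constants which may change from line to line. The lemmas are in the appendix and use none of the theorems. Each proof ends with a list of the lemmas (L) and theorems (T) on which it rests.

**5. The main results.**

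THEOREM 1. *Under Assumption* P, $\Pr[\Omega]=0$.

PROOF. The distance to the boundary is concave on $X_i$. Hence, with $\kappa=d+\max\beta_i$, there is $b>0$ such that
$$\mu((1-t)x+tQ)\ge bt^\kappa\mu(Q),\qquad F_i(th)\ge bt^\kappa F_i(h)\tag{5.1}$$
for $0<t\le1$, $x\in X_i$ and Borel sets $Q\subset X_i$. The second inequality follows from the first by taking $x$ of depth zero.

We show that on $\Omega$ there can be neither infinitely many translations nor finitely many. Let $y$ be the limiting normal, so that $\omega(y)=0$ on $\Omega$.

*Case 1: infinitely many translations.* Put $\delta=\gamma^2/16$ and fix an even $N>1/(\gamma\delta)$. Call an epoch *greedy* if both of the following hold:

- the point $z$ causing its rotation has depth less than $\delta\omega$;
- if the epoch contains a translation, the anchor used in that rotation also has depth less than $\delta\omega$.

An epoch containing a translation contains one to a depth less than $\omega$, since a rotation requires $q>0$. Apply (5.1) to the first such translation and to the rotation. Given the past and the type of its first error, an epoch is greedy with probability at least $(b\delta^\kappa)^2$. (Epochs that never occur are counted as greedy.) By (BC), there are almost surely arbitrarily late blocks of $N$ consecutive greedy epochs, the first containing a translation.

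Number the epochs of such a block $j=1,\dots,N$, with normals $\xi_j$, and put $r=\|\xi_1-y\|$. By Lemma 1(a), $\omega(\xi_j)\le\|\xi_j-y\|\le r$. Every point $x$ used in a rotation of the block has depth at most $\delta r$ for one of the $\xi_j$, so $\rho_y(x)\le2r$.

If the block is late enough, compactness gives a point $x^*$ in the class of $x$ with $\rho_y(x^*)=0$ and $\|x-x^*\|\le\delta$. Then
$$\rho_y(x)=\pm(y,x-x^*)\le\rho_{\xi_j}(x)+r\|x-x^*\|\le2\delta r.$$
Thus $(y,a_j)\le4\delta r$ for every $j$, by (2.1). Also
$$\gamma\sum\lambda_j\le(u,y-\xi_1)\le r.\tag{5.2}$$
Lemma 1(a) now gives $\|\xi_j-y\|^2\ge r^2(1-8\delta/\gamma)\ge r^2/4$. Lemma 1(b) then gives $\omega(\xi_j)\ge\gamma^2r/4=4\delta r$.

For $j\ge2$, the anchor at rotation $j$ has $\xi_j$-depth at most $\delta r+\lambda_{j-1}$. Therefore
$$\lambda_j\ge v_j\ge4\delta r-2\delta r-\lambda_{j-1}.$$
Summing over even $j$ gives $\sum\lambda_j\ge N\delta r>r/\gamma$, contrary to (5.2).

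*Case 2: finitely many translations.* Index the states by the number $k$ of errors made. By (BC), $A_k/B_k\to0$.

We claim that, given that the next error is a rotation, $A_{k+1}\ge cB_k$ with probability at least $c$. Let $Q$ be the cap from which $z$ is drawn. Rado's theorem [10] gives a point $o\in\bar Q$ such that every half-space bounded by a plane through $o$ contains at least $1/(d+1)$ of the mass of $Q$.

By (5.1), with probability at least $b2^{-\kappa}$ we have $z=(o+x)/2$ for some $x\in Q$. The new anchor's cap is cut off by a half-space bounded by a plane through $z$. If $H$ is the parallel open half-space through $o$, that cap contains $(x+Q\cap H)/2$. Its mass is therefore at least $b2^{-\kappa}B_k/(d+1)$, proving the claim.

By (BC), there are arbitrarily large $k$ for which $A_{l+1}\ge cB_l$ holds for $l=k,k+1,k+2$. Along these $k$,
$$B_{l+2}/B_l\to\infty\quad\text{for both }l=k\text{ and }l=k+1.\tag{5.3}$$

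On the other hand, the rotation from state $k$ has $\lambda\le2q_k/\gamma^2$, $p_{k+1}\le q_k+\lambda$ and $\omega_{k+1}\ge\omega_k-\lambda$. Hence $q_{k+1}\ge\omega_k-5q_k/\gamma^2$. It follows that $q_l\ge\gamma^2\omega_k/6$ for $l=k$ or $l=k+1$.

By Lemma 1(b), all normals from state $k$ onward are within $2\omega_k/\gamma^2$ of one another. So $q_{l+2}\le3\omega_k/\gamma^2$, and a point of $\xi_{l+2}$-depth less than $q_{l+2}$ has $\xi_l$-depth less than $5\omega_k/\gamma^2\le30q_l/\gamma^4$. The caps measured by $B_l$ and $B_{l+2}$ are in the same class. Thus (5.1) gives $B_{l+2}\le CB_l$, contrary to (5.3). q.e.d. (L1)

Once the plane stops turning, its errors are the records of an independent sequence.

THEOREM 2. *Almost surely outside $\Omega$, $M_n/\log n\to1$. If $\Pr[\Omega]=0$, in particular under Assumption* P, *then $(M_n-\log n)/\sqrt{\log n}$ converges in distribution to a standard normal variable, and $ne_n$ to a standard exponential variable.*

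PROOF. Condition on the past at the time $T$ when the normal enters $U$. Thereafter the normal $\xi$ and the anchor's class $X_i$ are fixed. If the $n$th observation $z$ is in $X_i$, put $V_n=F_i(\xi,\rho_\xi(z))$. Otherwise choose $V_n$ independently and uniformly in $(\mu(X_i),1)$.

The $V_n$, $n>T$, are independent and uniform on $(0,1)$. An error occurs exactly when $V_n<e_{n-1}$, and
$$e_n=\min(e_T,V_{T+1},\dots,V_n),\qquad e_T>0.$$
This gives the limit law of $ne_n$. With finitely many exceptions, the errors are the lower records of the $V_n$. The other assertions are the strong law and central limit theorem for the number of records [11]. q.e.d. (L1)

From now on Assumption F holds, and $h=\omega/2$, so that $p+q=2h$. For small $h$, a rotation shortens both caps by about $v$ (Lemma 3). Typically $p$ and $q$ are both near $h$, and $v$ is of order $\sigma(h)$, far too small to remove the overlap.

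A translation to depth $th$ has probability about $t^{s}$. A rotation with $v>h$ then has probability about $[(1-t)/(2-t)]^{s}$. This suggests the role of
$$\theta=\max_{0\le t\le1}\frac{t(1-t)}{2-t}=3-2\sqrt2,$$
attained at $t^*=2-\sqrt2$. Note that $\alpha^*=1/\log(1/\theta)$.

THEOREM 3. *Let Assumption* F *hold.*

(a) *If $\liminf_{r\to0}s(r)/\log\log(1/r)>\alpha^*$ and Assumption* N *holds, then $0<\Pr[\Omega]<1$.*

(b) *If $\limsup_{r\to0}s(r)/\log\log(1/r)<\alpha^*$, then $\Pr[\Omega]=0$.*

PROOF. Fix a small $\eta\le1/6$ with $1/\eta$ an integer. We work with $0<h\le h_0$, where $h_0$ is sufficiently small in terms of $\eta$. In this range $h$ decreases at every rotation, and on $\Omega$ the range is eventually reached. Number the epochs $j=1,2,\dots$ from then on.

(a) Call a rotation a *collapse* if $h'\le\eta h$. Entry into $U$ is a collapse. By Lemma 3, a collapse requires $v\ge(1-2\eta)h$.

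Write $S=s(2h)$. Suppose the anchor at a rotation has $p\ge th$, where $0\le t\le1$. Then $q\le(2-t)h$. By Lemma 2(b), the conditional probability of a collapse is at most
$$\frac{F_i(q-(1-2\eta)h)}{F_i(q)}\le\Big(\frac{1-t}{2-t}+3\eta\Big)^{S}.$$

The anchor at rotation $j\ge2$ was either observed in epoch $j$ or caused rotation $j-1$. Suppose $p<(t+\eta)h_j$. By Lemma 3, one of these two epochs contained an observation of depth less than $t+2\eta$ times its own value of $h$. Since $S_j\ge S_{j-1}$, Lemma 4(a) bounds the probability of this, given the start of epoch $j-1$, by $2(t+3\eta)^{S_{j-1}}$.

Sum over $t=0,\eta,\dots,1$, letting the last term cover all $p\ge h_j$. We obtain
$$\Pr[\text{rotation }j\text{ is a collapse}\mid\text{start of epoch }j-1]\le(2/\eta+2)(\theta+6\eta)^{S_{j-1}}.$$
If the first epoch starts with $p\ge2h$, its final anchor must be observed during that epoch. The bound then holds for $j=1$ as well, with exponent $S_1$.

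By Lemma 4(b), the expected number of collapses covered by these bounds is at most
$$C_\eta\sum_{m:\,2^{-m-1}<h_1}s(2^{-m})\,(\theta+6\eta)^{s(2^{1-m})}.\tag{5.4}$$
For some $\alpha>\alpha^*$ and all large $m$, $s(2^{1-m})\ge\alpha\log m$. Also $s(2^{-m})\le Cs(2^{1-m})$. The series therefore converges if $\eta$ is chosen with $\alpha\log(1/(\theta+7\eta))>1$. In particular, without any use of N,
$$\text{almost surely on }\Omega\text{ there are only finitely many collapses.}\tag{5.5}$$
Moreover, (5.4) is less than $1/2$ when $h_1$ is small enough. From such a state with $p\ge2h$, the event $\Omega$ has probability at least $1/2$.

It remains to examine the start. The initial pair has a positive density on the connected set $\operatorname{int}X_0\times\operatorname{int}X_1$, and the initial overlap is a continuous function of the pair. This function takes negative values, since $\omega(u)<0$. Hence $\Pr[\Omega]<1$.

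By N it also takes positive values, so some interior pair with overlap zero is a limit of pairs with positive overlap. Near that pair, $p$ is bounded below and $h$ is as small as we please. Hence $\Pr[\Omega]>0$.

(b) Here $s$ is slowly varying. Put $\ell=\log(1/h)$. We first show that $h$ cannot decrease too quickly on $\Omega$.

If $0<h'\le h/\ell^2$, Lemma 3 gives $|v-h|\le Ch/\ell^2$, and in particular $q\ge h/2$. By Lemma 2(c), this has conditional probability at most $Cs(h)/\ell^2$. By Lemma 4(b), the expected number of such rotations is at most $C\sum s(2^{-m})^2/m^2<\infty$.

Thus on $\Omega$ we eventually have $\ell_{j+1}\le\ell_j+2\log\ell_j$. It follows that $\ell_j=O(j\log j)$, and so, for a fixed $\alpha<\alpha^*$,
$$s(h_j)\le\alpha\log j\quad\text{for all large }j.\tag{5.6}$$

Call an epoch *favorable* if it starts with $p\ge(1-\eta)h$. By Lemma 3, this holds whenever the preceding epoch had no observation of depth less than $1-\eta/2$ times its value of $h$. By Lemma 4(a) and (SL), the favorable epochs have density one on $\Omega$.

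In a favorable epoch, no rotation can precede the first observation of depth less than $(1+\eta)h$. By Lemma 2, that observation is a translation to depth less than $t^*h$ with probability at least
$$c\,[t^*/(1+\eta)]^{(1+o(1))s(h)}.$$
The rotation ending the epoch then has $q\ge(2-t^*)h$. It satisfies $v>(1+\eta)h$ with conditional probability at least
$$[(1-t^*-\eta)/(2-t^*)]^{(1+o(1))s(h)},$$
and in that case it enters $U$, by Lemma 3.

A favorable epoch therefore ends in $U$ with probability at least $(\theta-C\eta)^{s(h)}$, with $C$ an absolute constant. Choose $\eta$ so that $\alpha\log(1/(\theta-C\eta))<1$. By (5.6), these conditional probabilities have an infinite sum on $\Omega$. None of the events occurs there, so (BC) gives $\Pr[\Omega]=0$. q.e.d. (L1, L2, L3, L4)

We now count the errors of a plane which turns forever. Let
$$K=\int_0^{\pi/2}(1-\tfrac14\sin^2\phi)^{-1/2}d\phi,\qquad E=\int_0^{\pi/2}(1-\tfrac14\sin^2\phi)^{1/2}d\phi.$$

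THEOREM 4. *Let Assumption* F *hold, with $\liminf_{r\to0}s(r)/\log\log(1/r)>\alpha^*$. Then, almost surely on $\Omega$,*
$$\frac{R_n}{\log n}\to1,\qquad\frac{M_n}{\log n}\to\frac{2E}{2E-K}.$$

PROOF. We work on $\Omega$ and index the states by the number $k$ of errors made. By Lemmas 1 and 3, $h_k\to0$ and $p_k\to0$. Finitely many steps may be ignored. Put
$$Y_k=(p_k-h_k)/\sigma(h_k),\qquad J_k=\varphi(h_k)-\varphi(h_{k-1}).$$

*Step 1: the empirical distributions of $Y_k$ are tight.* For the $k$th misclassified point $z$, let $\Gamma_k=(h-\rho_\xi(z))^+/\sigma(h)$, computed in state $k-1$. Since $\max(p,q)\ge h$, we have $A+B\ge\min_iF_i(h)$. Lemma 2(a),(b) give $\Pr[\Gamma_k>x\mid\text{past}]\le Ce^{-x/2}$. By (SL),
$$\lim_{L\to\infty}\limsup_{k\to\infty}\frac1k\sum_{l\le k}\Gamma_l\,1[\Gamma_l>L]=0.\tag{5.7}$$

By (5.5) and regular variation, eventually $\sigma(h_{k-1})\le C\sigma(h_k)$. At a translation, $-\Gamma_k\le Y_k\le Y_{k-1}$ and $J_k=0$. At a rotation, $v=(h-p)+(h-\rho_\xi(z))$, and Lemma 3 gives
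$$p'-h'=h-p+O(v\sqrt h)\ge\rho_\xi(z)-h.$$
Hence $Y_k\ge-C\Gamma_k$ at every late step. Applying this also to step $k-1$, we find that at a rotation
$$v/\sigma(h_{k-1}),\ \ Y_k,\ \ J_k\ \text{ are each at most }\ C(\Gamma_{k-1}+\Gamma_k).\tag{5.8}$$

The lower tail of $Y_k$ is controlled by (5.7). For the upper tail, suppose $Y_k>L+1$, with $L>0$. Then $p>h>q$. By Lemma 2(a),(c), with probability at least $c$ the next error is a translation lowering $Y$ by at least 1.

The nonnegative sequence $(Y_k-L)^+$ increases only at rotations, and then by at most $(C(\Gamma_{k-1}+\Gamma_k)-L)^+$. Its total decrease is at most its initial value plus its total increase. Therefore (SL) gives
$$c\,\#\{l\le k:Y_l>L+1\}\le\sum_{l\le k}(C(\Gamma_{l-1}+\Gamma_l)-L)^++o(k).$$
Tightness follows from (5.7).

*Step 2: the limiting chain.* With the anchor in $X_i$ and $c_i$ as in Lemma 2, put
$$D=2Y+\log(c_i(\xi)/c_{1-i}(\xi)),\qquad\tau(x)=e^x/(1+e^x).$$
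Let $W$ denote a standard exponential variable. Lemmas 2 and 3 give the following as $h\to0$, uniformly for bounded $Y$.

- We have $\log(A/B)=D+o(1)$, so a translation has probability $\tau(D)+o(1)$.
- At a translation, $D-D'$ converges in law to $2W$.
- At a rotation, $D'+D\to0$ in probability, and $J$ converges in law to $W$.

Define a transition operator, which preserves bounded continuous functions, by
$$P\psi(x)=\tau(x)\int_0^\infty\psi(x-2t)e^{-t}dt+(1-\tau(x))\psi(-x).$$
By Step 1 and (SL), $k^{-1}\sum_{l\le k}(P\psi-\psi)(D_l)\to0$ for every $\psi$ in a countable dense family of continuous functions with compact support. Every limit point of the empirical distributions of $D_k$ is therefore an invariant probability for $P$.

From any point, a translation, a rotation and a translation reach any set of positive Lebesgue measure with positive probability. A chain irreducible in this sense has at most one invariant probability ([6], Chapter 10).

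*Step 3: the invariant law.* Put
$$H(x)=(1+2\cosh x)^{-1/2},\qquad f(x)=(e^{-x}+3+2e^x)H(x)^3.$$
Since $H'=-H^3\sinh x$, we have
$$\tau f=(1+2e^x)H^3=H-2H',\qquad(1-\tau)f=(2+e^{-x})H^3.$$
Starting from $f$, the density arriving at $x$ by translations is
$$\int_x^\infty(H-2H')(t)\,\tfrac12e^{-(t-x)/2}dt=H(x).$$
The density arriving by rotations is $(2+e^x)H(x)^3$. Their sum is $f(x)$, so $f$ is invariant.

For $x>0$ substitute $\sin\phi=1/\cosh(x/2)$, and write $\Delta=(1-\frac14\sin^2\phi)^{1/2}$. Then $H=\sin\phi/(2\Delta)$ and $|dx|=2\,d\phi/\sin\phi$. The even part of $f$ is $6\cosh^2(x/2)H^3$. Using the classical identity $\int_0^{\pi/2}\Delta^{-3}d\phi=4E/3$, we get
$$\int\tau f=\int H=2K,\qquad\int f=3\int_0^{\pi/2}\Delta^{-3}d\phi=4E.$$

Thus the empirical distributions converge to the law with density $f/4E$. By (SL), the proportion of rotations among the errors tends to
$$\nu=1-K/2E.$$
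In the same way, the average of $\min(J_k,L)$ tends to $\nu(1-e^{-L})$. By (5.7) and (5.8) we may let $L\to\infty$. Hence $\varphi(h_k)\sim\nu k$.

*Step 4: the return to trials.* Let $G$ be as in Lemma 2. Since $s\to\infty$, we have $\log(1/h)=o(\varphi(h))$, while $\log\sigma(h)=O(\log(1/h))$. So $-\log G(h_k)\sim\nu k$.

We always have $A_k+B_k\ge cG(h_k)$, and $A_k+B_k\le C_LG(h_k)$ when $|Y_k|\le L$. The wait for the next error is geometric with mean $1/(A_k+B_k)$. By (BC), it is eventually within a factor $k^2$ of that mean.

For any $\epsilon>0$, Step 1 provides an $L$ such that every late interval $[(1-\epsilon)k,k)$ contains an index with $|Y_l|\le L$. The time $t_k$ of the $k$th error therefore satisfies $\log t_k\sim\nu k$. Consequently $M_n\sim\nu^{-1}\log n$ and $R_n\sim\nu M_n\sim\log n$. q.e.d. (L1, L2, L3, T3)

As an example, take two unit balls whose centers are at a distance strictly between $2$ and $2\sqrt2$, so that N holds. With uniform densities, $M_n/\log n\to1$ almost surely. Now give each ball the usual bump density, proportional to $\exp\{-1/(1-\|x\|^2)\}$ about its center. Assumption F holds with $\varphi(r)=1/(2r)$. The ratio $M_n/\log n$ still converges almost surely, but its limit is random. It takes the values $1$ and $2.349\ldots$, each with positive probability, and no others.

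Some matters are left open. Theorem 3 does not decide the critical case $s(r)\sim\alpha^*\log\log(1/r)$. We have not treated flat densities with different functions $\varphi$ on the two classes. Theorem 2 gives the limiting distribution of $ne_n$, but not the limit of its mean.

**6. Acknowledgments.** Lemma 1(a),(b) are the standard monotonicity estimates of the relaxation method. Case 1 of Theorem 1 builds on the idea of [7], also used in [2], that reflections in planes through a limit point cannot bring an orbit nearer to it. The exponential limit in Lemma 2 is the familiar one for the Gumbel domain of extreme value theory.

## APPENDIX—Lemmas

LEMMA 1.

(a) *At a rotation, $\|\xi-y\|^2-\|\xi'-y\|^2=2\lambda(y,a)$ for every vector $y$. This is nonnegative if $y\in U$.*

(b) *From a state with $\omega>0$, the sum of all subsequent $\lambda$'s is at most $2\omega/\gamma^2$. So is the length of the subsequent path of the normal.*

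(c) *An epoch with $\omega=2h>0$ has expected duration at most $1/F_0(h)+1/F_1(h)$, whatever its initial anchor.*

(d) *Up to a null set, $\Omega$ is the event that the normal never enters $U$. On $\Omega$ its limit $y$ has $\omega(y)=0$.*

PROOF. (a) Use $\|\xi'\|=\|\xi\|$.

(b) Take $y=\xi+(2\omega/\gamma)u$. Then $(y,a)\ge\omega$ on $X_0-X_1$. Summing (a) gives $2\omega\sum\lambda\le4\omega^2/\gamma^2$. Each step has length at most $\lambda$.

(c) Wait for an observation of depth less than $h$ in the anchor's class, and then for one in the other class. Unless a rotation has intervened, the first leaves $p<h<q$, and the second causes a rotation.

(d) No rotation is possible from $U$, and by (c) one almost surely occurs from outside $U$. The limit lies in $U$ by Albert's Theorem 3, and $\omega$ is continuous. q.e.d.

The remaining lemmas use Assumption F. All estimates are for small $h$ and are uniform in $\xi$ and $i$.

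LEMMA 2.

(a) *A cap of depth $h$ has diameter $O(\sqrt h)$. There are continuous positive functions $c_i$ such that, with $G(h)=\sigma(h)^{(d+1)/2}e^{-\varphi(h)}$,*
$$F_i(\xi,h)\sim c_i(\xi)G(h),\qquad\frac{\partial}{\partial h}F_i(\xi,h)\sim c_i(\xi)\frac{G(h)}{\sigma(h)}.$$

(b) *For $0<x\le x'\le2h$,*
$$F_i(x)/F_i(x')\le(x/x')^{(1-o(1))s(2h)}.$$
*If $s$ is slowly varying and $x/h$ is bounded away from zero, the ratio equals $(x/x')^{(1+o(1))s(h)}$. Also $F_i(h-t\sigma(h))\le e^{-t/2}F_i(h)$ for all $t\ge0$.*

(c) *If $z$ is drawn from a cap of depth $h$, then $(h-\rho_\xi(z))/\sigma(h)$ has a uniformly bounded density and converges in law to a standard exponential variable.*

PROOF. (a) Near the boundary write $x=b+rn(b)$, where $b\in\partial X_i$, $n$ is the inner normal, and $r=\operatorname{dist}(x,\partial X_i)$. The volume element is $(1+O(r))\,db\,dr$.

Let $b_\xi$ be the point of depth zero. By Taylor's formula and positive curvature, $\|b-b_\xi\|^2=O(\rho_\xi(b))$, and
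$$\text{area}\{b:\rho_\xi(b)<t\}\sim\tilde c_i(\xi)\,t^{(d-1)/2},\qquad\rho_\xi(b+rn(b))=\rho_\xi(b)+r(1-O(\rho_\xi(b))),$$
with $\tilde c_i$ continuous and positive. A point of depth less than $h$ has $r\le h$ and $\rho_\xi(b)\le2h$. This gives the diameter.

For fixed $b$, the depth is affine in $r$ with slope $1+O(h)$. It equals $h$ at $r(b)=h-\rho_\xi(b)(1+O(h))$. Therefore
$$\frac{\partial F_i}{\partial h}\sim g(b_\xi)\int_{r(b)>0}e^{-\varphi(r(b))}db\sim g(b_\xi)\tilde c_i(\xi)\int_0^h(h-r)^{(d-1)/2}\,d(e^{-\varphi(r)}).$$

Now $-\varphi'=1/\sigma$, the function $\sigma$ is increasing, and $\sigma(h+O(\sigma(h)))\sim\sigma(h)$ by regular variation. Under the probability measure $e^{\varphi(h)}d(e^{-\varphi(r)})$ on $(0,h)$, the variable $(h-r)/\sigma(h)$ thus has tail at most $e^{-t}$ and tends in law to a standard exponential. Dominated convergence gives the formula for the derivative. Integrating it and using the same limit,
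$$F_i(\xi,h)\sim c_i(\xi)\int_0^h\sigma(r)^{(d+1)/2}\,d(e^{-\varphi(r)})\sim c_i(\xi)G(h).$$

(b), (c) Integrate $(\log F_i)'(r)\sim s(r)/r=1/\sigma(r)$, using the monotonicity and regular variation of $s$. The density bound holds because $G/\sigma$ is increasing. q.e.d.

LEMMA 3. *At a rotation from a state with overlap $2h$,*
$$p'=\rho_\xi(z)+O(v\sqrt h),\qquad h'=h-v+O(v\sqrt h).$$

PROOF. We have $\|\xi'-\xi\|=O(v)=O(h)$. Let $x$ be $w$ or $z$. The point $x$ and the maximizers defining $\rho_\xi(x)$ and $\rho_{\xi'}(x)$ all have $\xi$-depth $O(h)$. They are therefore within $O(\sqrt h)$ of one another. Hence $\rho_{\xi'}(x)=\rho_\xi(x)+O(v\sqrt h)$.

Taking $x=z$ proves the first formula. For the second, apply (2.1) to $(\xi,a)=-v$ and $(\xi',a)=v$, and subtract. q.e.d. (L2)

LEMMA 4.

(a) *Fix $\eta>0$. For sufficiently small $h$, any initial anchor, and all $t\ge0$, an epoch with overlap $2h$ contains an observation of depth less than $th$ with probability at most $(t+\eta)^{s(2h)}$.*

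(b) *From any state with sufficiently small positive overlap, the expected number of epochs with $2^{-m-1}<h\le2^{-m}$ is at most $Cs(2^{-m})$.*

PROOF. (a) We may suppose $t\le1$. By Wald's identity, Lemma 1(c) and Lemma 2, the probability is at most
$$(F_0(th)+F_1(th))\Big(\frac1{F_0(h)}+\frac1{F_1(h)}\Big)\le Ct^{(1-o(1))s(2h)}.$$
The $s(2h)$th root of the right side tends to $t$ uniformly on $[0,1]$.

(b) By (a), the rotation ending an epoch has $q\ge h/2$ with probability $1-o(1)$. Given such a $q$, Lemma 2(c) shows that $v\ge\sigma(h/2)/4$ with probability at least $3/4$. By Lemma 3, each epoch in the stated range therefore lowers $h$ by at least $c2^{-m}/s(2^{-m})$ with conditional probability at least $1/2$. Since $h$ never increases, at most $Cs(2^{-m})$ such decreases can occur in that range. q.e.d. (L1, L2, L3)
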